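# A Converse to the Embedding Theorem for Equivariant Vision Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Vision transformers (ViTs) are commonly made equivariant by making their attention scores invariant. Ông and Bökman constructed such models for every discrete group $G\le\mathrm O(2)$ and showed that a $G$-equivariant ViT is also an $H$-equivariant ViT whenever $H\le G$. We ask for the converse: if an $H$-equivariant ViT happens to compute a $G$-equivariant function, is that function computed by a $G$-equivariant ViT of some size?

For ReLU networks, the answer is decided by the patch grid. It is negative precisely when some patch has trivial stabilizer in $H$ but none has trivial stabilizer in $G$. On the grids used in practice it is positive, with an overhead independent of the size of the network and of the image.

We also characterize the multi-head attention layers that invariant attention can reproduce, at any depth, without positional encodings. They are the layers whose query maps preserve stabilizers, which excludes frame-wise attention. Even among these, a layer with $O(1)$ heads of dimension $d$ can require $\Theta(d)$ invariant heads, by a Borsuk–Ulam obstruction.

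## 1 Introduction

An *equivariant* architecture is meant to discard the functions that violate a symmetry and keep the rest. Whether it keeps the rest is a separate question, because equivariance is enforced one layer at a time and each layer is constrained in a particular way.

For transformers, the most common constraint is *invariant attention*: queries and keys transform orthogonally within each head, so that the scores do not change [3, 4, 5]. Ref. [1] develops this design for all discrete subgroups $G\le\mathrm O(2)$ and proves two expressivity results. A single invariant head realizes every equivariant single-head attention map. Moreover, by the *embedding theorem*, the model class for $G$ is contained in the model class for each subgroup $H$.

We study whether the smaller class is exactly the $G$-equivariant part of the larger one. For a single layer it is not, since the group can permute attention heads [2]. A ViT, however, also has MLPs, positional encodings and depth, and these might make up for what one layer lacks. We therefore allow the $G$-equivariant model to have any size.

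The deciding resource turns out to be a patch with trivial stabilizer. The positional encoding of such a patch provides a reference frame, in which it can evaluate non-invariant attention for itself and for other patches. Without such a patch, no depth or width suffices. For example, $D_4$-equivariant ViTs on a $4\times4$ patch grid compute every equivariant function that ordinary ViTs compute, while on a $3\times3$ grid they do not. We also determine which attention layers remain computable when positional encodings are removed, and show that computing them can be expensive.

## 2 Related Works

The closest work is Ref. [2], which classifies equivariant multi-head attention in one layer. It shows that, in general, no single equivariant layer of the same size covers all such maps, and it builds a larger covering layer by group averaging. That layer has heads permuted by $G$, as does the Platonic Transformer [6], so its scores are not invariant. Ref. [7] extends the classification to a looped attention layer. Ref. [8] proves that identifiable equivariant networks are layerwise equivariant, again allowing heads to be permuted. Our results concern invariant scores at arbitrary depth, include MLPs, and assume no identifiability.

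Universality theorems [9, 10] concern approximation. Like Refs. [1, 2], we consider exact representation.

Several of our tools have precedents. Frames and averaging are standard [11]. Obstructions to continuous canonicalization are studied in Ref. [12], and the Borsuk–Ulam theorem is applied to set networks in Ref. [13]. Preservation of stabilizers is known as Curie's principle [14]. Sorting along several directions is used in Refs. [12, 15], and recovering hidden units from poles goes back to Ref. [16]. Ref. [17] undoes softmax mixing exactly, with a number of heads proportional to the number of tokens. We need a related but different operation, which moves many vectors at once using two layers of fixed size.

## 3 Preliminaries

We use the notation of Ref. [1]. Let $G\le\mathrm O(2)$ be finite, and let $U+\mathcal H$ be a patchified grid. Thus the base patch $U$ and the set of patch positions $\mathcal H$ are finite nonempty $G$-stable subsets of $\mathbb R^2$. Put $L=|\mathcal H|$. Representations are real and orthogonal, and $\mathrm{Aff}_G$ denotes equivariant affine maps. The group acts on the space $C(\mathcal H,V)$ of token sequences by $(gx)(a)=g[x(g^{-1}a)]$.

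**Definition 1.** A **$G$-transformer** is a composition
$$l_{\rm out}\circ\mathrm{Block}_\delta\circ\dots\circ\mathrm{Block}_1\circ\mathrm{PosEnc}\circ l_{\rm in}:\ C(\mathcal H,V_0)\to C(\mathcal H,W).$$
The maps $l_{\rm in}\in\mathrm{Aff}_G(V_0,V)$ and $l_{\rm out}\in\mathrm{Aff}_G(V,W)$ act tokenwise, and $\mathrm{PosEnc}$ adds a $G$-invariant $p\in C(\mathcal H,V)$. Each block consists of two residual layers.

1. *Attention.* It uses $\phi_q,\phi_k,\phi_v,\phi_o\in\mathrm{Aff}_G(V,V)$ and an orthogonal decomposition of $V$ into $G$-stable heads, with projections $\Pi_r$. Head $r$ applies softmax over $b$ to the scores $\langle\Pi_r\phi_qx(a),\Pi_r\phi_kx(b)\rangle$.
2. *An MLP.* It consists of equivariant affine maps to and from $C(X,\mathbb R)$, for a finite $G$-set $X$, with entrywise ReLU in between.

The transformer is **position-free** if $p=0$, and **ordinary** if the group is trivial. A **$G$-ViT** is a $G$-transformer with $V_0=C(U,\mathbb R^3)$, applied to the patches of an image with pixel values in $[-1,1]$.

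This is the model of Ref. [1], with a readout added so that different widths can be compared. Attention is *coupled* if all heads are isomorphic representations. Our constructions use coupled attention, and our lower bounds hold for every choice of heads.

A head is *active* if it is not annihilated by $\phi_o$. An *attention row* is the probability vector in $\mathbb R^{\mathcal H}$ computed by one active head, in one block, at one query token.

**Definition 2.** A patch $a\in\mathcal H$ is **$G$-free** if $\mathrm{Stab}_G(a)=\{e\}$.

For nontrivial $G$, the free patches are those away from the center and from all mirror axes.

We will use three known results.

- **Ax's theorem** [18, Theorem 3]. Let $y_1,\dots,y_n$ be real-analytic functions on a ball, linearly independent over $\mathbb Q$ modulo constants. The field generated over $\mathbb R$ by the $y_i$ and $\exp y_i$ has transcendence degree at least $n$ plus the generic rank of the Jacobian of $(y_1,\dots,y_n)$.
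- **The Borsuk–Ulam theorem.** A continuous odd map $S^n\to\mathbb R^k$ with $k\le n$ has a zero.
- **Max–min representation** [19]. A continuous piecewise affine function on a convex polytope is a maximum of minima of affine functions. It is therefore computed by a ReLU network.

## 4 Results

All proofs are in the Supplementary Material.

### 4.1 The Averaging Theorem

The group average of a map $\Phi:C(\mathcal H,V_0)\to C(\mathcal H,W)$ is
$$\bar\Phi(I)=\frac1{|G|}\sum_{g\in G}g\,\Phi(g^{-1}I).$$
It is equivariant, and it equals $\Phi$ if $\Phi$ is equivariant. Running $|G|$ copies of a transformer side by side computes $\bar\Phi$ with heads that are permuted by $G$. One free patch allows us to compute it with invariant scores.

**Theorem 1.** *Suppose $\mathcal H$ has $n$ orbits, of which $m\ge1$ consist of $G$-free patches, and put $\kappa=\lceil n/m\rceil$. Let $\Phi$ be an ordinary transformer of depth $\delta$ and feature dimension $D$, with $h$ heads of equal dimension and $D'$ hidden neurons per MLP. On any bounded set of inputs, $\bar\Phi$ is computed exactly by a $G$-transformer with*

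- *$h$ coupled heads and depth $O(\kappa|G|\delta)$,*
- *$O(D+\kappa|G|)$ copies of the regular representation as feature space,*
- *$O(D+D')$ copies of the regular $G$-set in each MLP.*

*The implied constants are absolute.*

The $16\times16$ grid used for $D_4$ in Ref. [1] has $(n,m)=(36,28)$, so $\kappa=2$. The grid of $217$ patches used for $D_6$ has $(n,m)=(25,12)$, so $\kappa=3$. As these grids grow, $\kappa$ stays bounded, because only $O(\sqrt L)$ patches lie on mirror axes. The proof treats $\mathcal H$ as an abstract $G$-set, so it also allows a class token.

### 4.2 Rigidity of Attention Rows

A deep network might reproduce an attention layer by a computation that looks nothing like that layer. The next lemma rules this out.

**Lemma 1.** *Let $L\ge3$, and consider a transformer whose input tokens are affine functions of $z\in\mathbb R^N$. Suppose that on an open set $\Omega$ its output at some token equals*
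$$v_0(z)+\sum_{r=1}^h\sum_{b\in\mathcal H}\mathrm{softmax}(u_r(z))_b\,v_{r,b}(z),\tag{1}$$
*where $v_0$, $u_{r,b}$ and $v_{r,b}$ are polynomial. Assume that for each $r$:*

*(i) for some $b_0$, the functions $u_{r,b}-u_{r,b_0}$ with $b\ne b_0$ are linearly independent modulo constants;*

*(ii) the functions $v_{r,b}$ are not all equal;*

*(iii) for $r'\ne r$, the function $\mathrm{softmax}(u_{r'})$ is not a fixed permutation of $\mathrm{softmax}(u_r)$.*

*Then every nonempty open subset of $\Omega$ contains a ball on which each $\mathrm{softmax}(u_r)$ is a fixed permutation of a fixed attention row. Consequently, at every $z\in\Omega$, each $\mathrm{softmax}(u_r(z))$ is a permutation of some attention row.*

The last conclusion includes symmetric inputs, which is where invariant scores are most restricted.

### 4.3 The Converse Embedding Theorem

Let $\mathcal F_G(W)$ be the set of functions with output features in $W$ that are computed by $G$-ViTs of any size with coupled attention. For $H\le G$, let $\mathcal F_H(W)^G$ be the set of $G$-equivariant members of $\mathcal F_H(W)$. The embedding theorem [1, Theorem 2] gives $\mathcal F_G(W)\subset\mathcal F_H(W)^G$.

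**Theorem 2.** *Let $H\le G$, and suppose $\mathcal H$ spans $\mathbb R^2$.*

*(i) If some patch is $G$-free, or if no patch is $H$-free, then $\mathcal F_G(W)=\mathcal F_H(W)^G$ for every $G$-representation $W$.*

*(ii) Otherwise, the inclusion is strict already for the trivial representation $W=\mathbb R$.*

For rotation groups, the converse therefore always holds. For $H=\{e\}$ and $G=D_4$, it fails on the $2\times2$ and $3\times3$ grids and holds on all larger square grids. For $H=\{e\}$ and $G=D_6$, it fails on the hexagonal grids with $7$ and $19$ patches and holds from $37$ patches on.

The position of $H$ inside $G$ also matters. On the $2\times2$ grid, the converse holds for the subgroup of $D_4$ generated by the diagonal reflections. It fails for the isomorphic subgroup generated by the horizontal and vertical reflections.

### 4.4 What if there are no positional encodings?

Let $V_0$ be a $G$-representation. After cancelling score terms independent of $b$ and merging heads with equal scores, an ordinary multi-head attention layer on $V_0$ has the form
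$$\mathrm{attn}(x)_a=\beta+\sum_{r=1}^h\sum_b\mathrm{softmax}_b\big(\langle q_r(x_a),x_b\rangle\big)\,w_rx_b.\tag{2}$$
Here the *query maps* $q_r:V_0\to V_0$ are affine and distinct, and the linear maps $w_r$ are nonzero. For $\rho>0$, let $\mathcal B_\rho$ be the set of sequences whose tokens all have norm less than $\rho$.

**Theorem 3.** *Let $G$ be nontrivial, $L>|G|$ and $\rho>0$. Suppose the layer (2) is $G$-equivariant. It is computed on $\mathcal B_\rho$ by a position-free $G$-transformer of some size if and only if*
$$\mathrm{Stab}_G(v)\le\mathrm{Stab}_G(q_r(v))\qquad\text{for all }v\in V_0\text{ and all }r.\tag{3}$$
*If (3) holds, one network works for all $L$.*

For example, take $V_0=C(G,\mathbb R^d)$ and let head $g$ perform self-attention on the $g$-th components of the tokens. This is the frame-wise attention of Ref. [6] without its rotary encodings. The query map of head $g$ sets all other components to zero, so it violates (3) at every nonzero constant function on $G$. No position-free $G$-transformer computes this layer, even for $d=1$ and arbitrarily small $\rho$.

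### 4.5 How many heads are needed?

Condition (3) is weaker than equivariance of $q_r$. It holds, for instance, whenever $q_r$ takes values in the invariant subspace. Write a token in $V_0=C(G,\mathbb R^d)\oplus\mathbb R^d$ as $(\eta,k)$, where $G$ acts trivially on $k$. Define $T_d(\eta,k)_a=(\eta'_a,0)$ by
$$\eta'_a(g)=\sum_b\mathrm{softmax}_b\big(\langle\eta_a(g),k_b\rangle\big)\,k_b.$$
This is an equivariant ordinary layer with $|G|$ heads of dimension $d$, and it satisfies (3).

Define the *key rank* of a head to be the rank of the linear part of $\Pi_r\phi_k$. It is at most the dimension of the head.

**Theorem 4.** *Let $|G|$ be even, $d\ge2$, $L\ge d^2$ and $\rho>0$. A position-free $G$-transformer that computes $T_d$ on $\mathcal B_\rho$ has more than $d/4$ active heads, counted over all blocks, and their key ranks sum to more than $d^2/8$. In particular,*
$$\delta\cdot\dim V>d^2/8.$$
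*Conversely, $|G|^3d$ active heads of key rank $d$ suffice.*

For fixed $G$, the optimal number of active heads is thus $\Theta(d)$, and the optimal total key rank is $\Theta(d^2)$. With positional encodings and bounded $\kappa$, Theorem 1 computes the same layer with $O(1)$ heads in total and $\delta\cdot\dim V=O(d)$.

### 4.6 Discussion

Absolute positional encodings play two roles in an equivariant ViT. They locate a patch, and at a free patch they also orient it. Theorems 3 and 4 show what is lost when this information is absent.

Theorem 1 also puts the trade-off of Ref. [2] in perspective. At equal size, an equivariant attention layer must choose among many inequivalent designs. After a bounded enlargement, the single design of Ref. [1] covers all of them on bounded inputs. It also covers every deep ordinary ViT that is equivariant end to end, whatever the reason for its equivariance.

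## 5 Limitations and Future Work

Our negative results concern exact representation and do not rule out approximation. It would be interesting to know whether Theorem 4 has a version for uniform approximation at arbitrary depth.

We use ReLU and, as in the formal model of Ref. [1], omit normalization layers. Lemma 1 holds with the same proof for continuous piecewise polynomial activations. We have not proved it for GELU or in the presence of layer normalization.

Finally, the construction in Theorem 1 cancels softmax leakage exactly, using weights that grow rapidly with the grid. It describes the model class and says nothing about what training will find.

# Supplementary Material

## A Proof of Theorem 1

We may assume that the bounded input set is $G$-stable.

*Step 1: one copy of $\Phi$ per group element.* Take $V=C(G,\mathbb R^C)$ with the action $(uv)(g)=v(u^{-1}g)$ and the standard inner product. For $x\in C(\mathcal H,V)$, define its $g$-th *sheet* $x_g\in C(\mathcal H,\mathbb R^C)$ by
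$$x_g(c)=x(gc)(g).$$
An affine map of $\mathbb R^C$, applied at every $g$, is equivariant. An ordinary MLP applied at every $g$ is an equivariant MLP with one copy of $G$ per hidden neuron. Both act on each sheet separately.

For any affine $l:V_0\to\mathbb R^C$ and any $p:\mathcal H\to\mathbb R^C$, the formula
$$x(a)(g)=l\big(g^{-1}[I(a)]\big)+p(g^{-1}a)$$
defines an equivariant input map plus an invariant positional encoding. Its sheets are $x_g(c)=l((g^{-1}I)(c))+p(c)$. We can therefore initialize sheet $g$ with the initial features of $\Phi$ on $g^{-1}I$. We can also store arbitrary functions of the position $c$ in further channels.

If sheet $g$ eventually holds the final features of $\Phi$ on $g^{-1}I$, the equivariant readout $v\mapsto|G|^{-1}\sum_gg\,l_{\rm out}(v(g))$ returns $\bar\Phi(I)$. Only attention remains to be simulated.

Splitting $\mathbb R^C$ into $h$ equal parts gives coupled heads. Let $q_g,k_g,v_g$ be the sheets of the queries, keys and values of one head. Its output on sheet $g$ at position $c$ is $\sum_b\mathrm{softmax}_b(s_g(c,b))\,v_g(b)$, where
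$$s_g(c,b)=\langle q(gc),k(gb)\rangle=\sum_{u\in G}\big\langle q_{gu^{-1}}(uc),\,k_{gu^{-1}}(ub)\big\rangle.\tag{4}$$
There are two cases in which this is ordinary attention within a sheet.

**(a)** If queries and keys are the same on all sheets and depend only on the orbit of the position, then $s_g(c,b)=|G|\langle q_g(c),k_g(b)\rangle$.

**(b)** Let $F$ be a set of free patches in distinct orbits. If the queries vanish outside $F$ on all sheets, then $s_g(f,b)=\langle q_g(f),k_g(b)\rangle$ for $f\in F$. Indeed, $uf\in F$ forces $u=e$.

*Step 2: masking.* We call a group of channels a *register*. Let $\chi(c)\in\{0,1\}$ be a stored indicator. For $|y|\le B$,
$$\chi y=\mathrm{ReLU}(y-B(1-\chi))-\mathrm{ReLU}(-y-B(1-\chi)).$$
All features are bounded on our input set. A residual MLP with $O(D)$ neurons can therefore overwrite a register of dimension $D$ by an affine function of the features, set to zero outside a prescribed set of positions. Either layer of a block can be disabled by setting its output map to zero.

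*Step 3: moving data.* Let $c_1,\dots,c_N$ lie in distinct orbits, and likewise $c'_1,\dots,c'_N$. Assume $N=1$ or $2N\le n$. We claim that $O(1)$ blocks and $O(1)$ stored channels suffice to copy a register $y$ from $c_j$ to $c'_j$, exactly, for all $j$ and on all sheets.

First mask $y$ to $\{c_1,\dots,c_N\}$. If $N=1$, uniform attention returns $y(c_1)/L$ everywhere, and we rescale and mask.

Otherwise, choose $b_0,\dots,b_{2N-2}$ in distinct orbits, and one further orbit $O_*$. Define
$$P(t)=\prod_{0<|\nu|<N}\frac{t-\exp\nu}{1-\exp\nu}=\sum_{i=0}^{2N-2}P_it^i.$$
For $1\le j,j'\le N$, the value $P(\exp(j'-j))$ is $1$ if $j=j'$ and $0$ otherwise. All $P_i$ are nonzero, because all roots of $P$ are positive. We use two attention layers of type (a), giving all heads the same scores.

In the first layer, the score is $-ij$ for a query in $Gb_i$ and a key in $Gc_j$, and zero otherwise. This requires one query coordinate and one key coordinate. The output at $b_i$ is
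$$Z_i^{-1}\sum_j\exp(-ij)\,y(c_j),$$
where $Z_i>0$ does not depend on the input. Using masks, multiply this by $\operatorname{sign}P_i$ and set all positions other than the $b_i$ to zero.

In the second layer, the query on $Gc'_{j'}$ is $|G|^{-1}(j',1,\gamma_{j'})$. The key is $(i,\log(|P_i|Z_i),0)$ on $Gb_i$, is $(0,0,1)$ on $O_*$, and is zero elsewhere. The orbit $O_*$ contributes $|O_*|\exp\gamma_{j'}$ to the softmax denominator. We can thus choose the $\gamma_{j'}$ so that the denominators at all $c'_{j'}$ equal one large constant $Z$. The output at $c'_{j'}$ is then
$$\frac1Z\sum_j\sum_iP_i\exp(i(j'-j))\,y(c_j)=\frac{y(c_{j'})}{Z}.$$
Rescaling and masking proves the claim.

*Step 4: simulating an attention layer.* Put $N=\max(1,\lfloor m/2\rfloor)\ge m/3$, and choose free patches $f_1,\dots,f_N$ in distinct orbits. Partition $\mathcal H$ into at most $|G|\lceil n/N\rceil\le3\kappa|G|$ batches, each consisting of at most $N$ positions in distinct orbits. For each batch $\{c_j\}$, do the following.

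1. Compute the queries of $\Phi$, move them from $c_j$ to $f_j$, and mask all other positions.
2. Apply attention with these queries and with the keys and values of $\Phi$. By (b), position $f_j$ receives the head outputs that $\Phi$ computes at $c_j$.
3. Move the results back to the $c_j$ and add them to an accumulating register.

After the last batch, apply the output projection of $\Phi$, add the result to the features, and clear the auxiliary registers. Then apply the MLP of $\Phi$.

Each batch uses $O(1)$ blocks and $O(1)$ stored channels. The same stored channels serve all $\delta$ layers, and the registers occupy $O(D)$ channels. Taking $C\ge3D$ divisible by $h$ leaves each head enough coordinates for Steps 3 and 4. This gives the stated sizes. ∎

## B Proof of Lemma 1

*Step 1: reduction to algebra.* Start with a nonempty open subset of $\Omega$. A continuous preactivation is either nonpositive throughout this set or positive on an open subset. Shrinking once per neuron, we obtain a ball on which every ReLU acts as zero or as the identity. On this ball, all features and scores are analytic, and they are polynomials in $z$ and the entries of the attention rows.

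Consider the additive group generated, modulo constants, by the coordinates $z_j$, the $u_{r,b}$ and all scores of the network. It is finitely generated and torsion-free. Choose a basis $y_1,\dots,y_n$ and put $t_i=\exp y_i$.

The exponential of each score is a positive constant times a Laurent monomial in $t$. Hence every attention probability lies in $\mathbb R(t)$, and every $y_i$ lies in $\mathbb R(z,t)$. The Jacobian of $y$ has rank $N$, since the $z_j$ are combinations of the $y_i$ modulo constants. By Ax's theorem, $\mathbb R(z,t)$ has transcendence degree at least $N+n$. Thus $z$ and $t$ are algebraically independent, and we can compute in the unique factorization domain
$$A=\mathbb R[z_1,\dots,z_N,t_1^{\pm1},\dots,t_n^{\pm1}].$$

*Step 2: two facts about Laurent polynomials.* Call an element of $\mathbb R[t^{\pm1}]$ *simplicial* if it has exactly $L$ terms and their exponents are affinely independent.

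First, a simplicial polynomial is irreducible in $A$. Up to a monomial, it is $c_0+\sum_{i=1}^{L-1}c_it^{\alpha_i}$ with linearly independent $\alpha_i$. Extend these to a basis of $\mathbb Q^n$, and choose an integer $M\ge1$ such that the lattice spanned by the $\alpha_i/M$ contains $\mathbb Z^n$. In the Laurent ring with variables $w_i=t^{\alpha_i/M}$, the polynomial becomes $c_0+\sum_{i=1}^{L-1}c_iw_i^M$. Since $L\ge3$, the part not involving $w_1$ is nonconstant and squarefree. Eisenstein's criterion in $w_1$ gives irreducibility. Thus any factorization in $A$ has a monomial factor.

Second, let $Y$ be simplicial. Newton polytopes with respect to $t$ add under multiplication, so the polytope of a nonzero multiple of $Y$ has dimension at least $L-1$. Such a multiple has at least $L$ monomials in $t$. If it has exactly $L$, their exponents are affinely independent.

*Step 3: comparing denominators.* Put $Y_r=\sum_b\exp u_{r,b}$. By (i), it is simplicial. If $Y_r$ were a unit times $Y_{r'}$ with $r'\ne r$, matching their terms would contradict (iii).

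By (ii), there is an output coordinate in which the $v_{r,b}$ are not all equal. In that coordinate, let $N_r=\sum_b v_{r,b}\exp u_{r,b}$. The polynomial $N_r-v_{r,b_0}Y_r$ is nonzero and has fewer than $L$ monomials in $t$. Therefore $Y_r$ does not divide $N_r$, and $Y_r$ occurs in the reduced denominator of (1).

For each attention row $\lambda$, let $Z_\lambda$ be the sum of its exponentiated scores. The network output lies in the ring obtained from $A$ by inverting the $Z_\lambda$. Hence the prime $Y_r$ divides some $Z_\lambda$.

This $Z_\lambda$ lies in $\mathbb R[t^{\pm1}]$ and has at most $L$ terms. By Step 2, it is simplicial and thus irreducible, so it is a unit times $Y_r$. Matching the $L$ terms shows that row $\lambda$ is a fixed permutation of $\mathrm{softmax}(u_r)$ on the ball.

Finally, consider the set of $z\in\Omega$ at which some row is a permutation of $\mathrm{softmax}(u_r(z))$. We have shown that it is dense. It is also closed in $\Omega$, since there are finitely many rows and permutations and the rows are continuous. ∎

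## C Proof of Theorem 2

In an orthonormal basis adapted to its heads, an $H$-ViT $\Phi$ is an ordinary ViT. If it is $G$-equivariant, then $\Phi=\bar\Phi$. When some patch is $G$-free, (i) therefore follows from Theorem 1 and the equivariance of patchification.

*Step 1: no patch is $H$-free.* We claim that for every patch $c$ there is a patch $f$ with
$$\mathrm{Stab}_G(f)\le\mathrm{Stab}_H(c).\tag{5}$$
The stabilizer in $\mathrm O(2)$ of a nonzero point has order two. For $c\ne0$, the nontrivial group $\mathrm{Stab}_H(c)$ therefore equals $\mathrm{Stab}_G(c)$, and we take $f=c$. For $c=0$, any nonzero patch $f$ works.

Now run the construction of Section A with batches of size one, moving the query of $c$ to the patch $f$ from (5). Moving a single vector requires no free patch.

Let $q(J,c)$ and $k(J,b)$ be the queries and keys of one head of $\Phi$ on an image $J$. With $J=g^{-1}I$, Eq. (4) becomes
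$$s_g(f,b)=\sum_{u\in\mathrm{Stab}_G(f)}\langle q(uJ,c),k(uJ,ub)\rangle.$$
Each $u$ in this sum belongs to $H$ and fixes $c$. By $H$-equivariance of the layers of $\Phi$, each term equals $\langle q(J,c),k(J,b)\rangle$. Dividing the query by $|\mathrm{Stab}_G(f)|$ gives the required scores, which proves (i).

*Step 2: a candidate function.* Suppose that some patch is $H$-free and none is $G$-free. Since $\mathcal H$ spans the plane, $G$ acts faithfully on it. Also $L\ge3$: given two linearly independent patches, the reflection fixing one moves the other to a third patch.

Let $\xi_b(I)$ be the sum of the red pixel values over $U+b$. These linear forms are independent, even if patches overlap. To see this, order $\mathbb R^2$ lexicographically. In a nontrivial combination, take the largest $b$ with nonzero coefficient and the largest $u\in U$. The pixel $b+u$ occurs in only one term.

Fix an injective function $\theta:\mathcal H\to\mathbb R$, and let $\Psi$ output, at every token,
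$$\Psi(I)=\sum_{g\in G}\sum_b\mathrm{softmax}_b\big(\xi_b(I)+\theta(g^{-1}b)\big)\,\xi_b(I).$$
Since $\xi_b(gI)=\xi_{g^{-1}b}(I)$, this function is $G$-invariant. An ordinary ViT with one block, $|G|$ heads and constant queries computes it. Theorem 1, applied to $H$, gives $\Psi\in\mathcal F_H(\mathbb R)^G$.

*Step 3: no $G$-ViT computes $\Psi$.* Conditions (i) and (ii) of Lemma 1 follow from the independence of the $\xi_b$. For (iii), suppose that
$$\xi_b+\theta(g^{-1}b)-\xi_{\pi b}-\theta(g'^{-1}\pi b)$$
is independent of $b$ for some permutation $\pi$. Summing over $b$ shows that it is zero. Hence $\pi$ is the identity, and $g=g'$ by injectivity of $\theta$ and faithfulness.

If a $G$-ViT computes $\Psi$, Lemma 1 at $I=0$ shows that one of its rows is a permutation of $\mathrm{softmax}(\theta)$. This row has $L$ distinct entries.

However, the zero image is $G$-invariant, so in every head the scores satisfy $s(ga,gb)=s(a,b)$. The row at $a$ is thus constant on the orbits of $\mathrm{Stab}_G(a)$. This group is nontrivial and acts faithfully, so every row has a repeated entry. This is a contradiction. ∎

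## D Proof of Theorem 3

The layer (2) and all position-free transformers commute with permutations of the tokens. For these maps, equivariance is therefore the same as equivariance under the tokenwise action of $G$.

*Step 1: Lemma 1 applies.* Fix a token $a$, and put $u_{r,b}=\langle q_r(x_a),x_b\rangle$ and $v_{r,b}=w_rx_b$. A head with $q_r=0$ is absorbed into $v_0$.

For the other heads, (ii) is clear. For (i), take $b_0=a$. Among the functions $\langle q_r(x_a),x_b-x_a\rangle$ with $b\ne a$, exactly one depends on each $x_b$ with $b\ne a$, so they are independent modulo constants.

For (iii), suppose $u_{r,b}-u_{r',\pi b}$ is the same function $\varphi$ for all $b$. Given $c\ne a$, we can choose $b$ with $b\ne c$ and $\pi b\ne c$, because $L\ge3$. So $\varphi$ does not depend on $x_c$. Differentiating $u_{r,c}-u_{r',\pi c}=\varphi$ with respect to $x_c$, and using $q_r\ne0$, gives $\pi c=c$ and $q_r=q_{r'}$. Hence $r=r'$.

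*Step 2: necessity.* Suppose a position-free $G$-transformer computes the layer, and that $gv=v$ but $gq\ne q$, where $q=q_r(v)$. The map $(1-g)q_r$ is affine and nonzero on the fixed subspace of $g$, so we may take $\|v\|<\rho$.

Let $m$ be the order of $g$, and put $y=q-gq$ and $c_j=\langle q,g^jy\rangle$ for $0\le j<m$. Then $c_0>0$ and $\sum_jc_j=0$, so some $c_j$ is negative.

For small $t>0$, consider the sequence with $m$ tokens $v+tg^jy$ and $L-m\ge1$ further tokens equal to $v$. Let $\pi$ cycle the first $m$ tokens and fix the others, so that $x_{\pi b}=gx_b$.

In any head of the network, let $Q_t(a)$ and $K_t(b)$ be the queries and keys. They are Lipschitz in $t$ near zero, and $K_t(\pi b)=gK_t(b)$. At $t=0$ they equal vectors $Q_0,K_0$ fixed by $g$. Consequently,
$$s(a,\pi b)-s(a,b)=\big\langle Q_t(a)-Q_0,\,(g-1)(K_t(b)-K_0)\big\rangle=O(t^2).$$
The last $L-m$ tokens have identical keys. The scores in every row therefore lie in a union of two intervals of length $O(t^2)$.

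At a token equal to $v$, the scores of the target head $r$ are $tc_0,\dots,tc_{m-1}$ and $0$, up to a common constant. Three of these are separated by gaps of order $t$. For small $t$, this contradicts Lemma 1.

*Step 3: equivariant candidates for the query.* Assume (3). Choose a $G$-stable convex polytope $P\subset V_0$ containing the ball of radius $\rho$, and take its barycentric subdivision. This triangulation is $G$-stable. The vertices of any simplex are centroids of faces of different dimensions, so they lie in distinct orbits.

For a simplex $\Delta$, set $Q_{r,\Delta}(gv)=gq_r(v)$ for all vertices $v$ of $\Delta$ and all $g\in G$. This is well defined by (3). Set $Q_{r,\Delta}=0$ at all remaining vertices and interpolate affinely on simplices. The resulting map $P\to V_0$ is continuous, piecewise affine and equivariant, and it equals $q_r$ on $\Delta$. Thus, for every $v\in P$, one of the finitely many vectors $Q_{r,\Delta}(v)$ equals $q_r(v)$.

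*Step 4: sufficiency.* Equivariant MLP layers compute the group average of any continuous piecewise affine map on a $G$-stable convex polytope. Indeed, represent the map by a ReLU network $N$, evaluate $N(g^{-1}v)$ for all $g$ in fresh regular channels, and form $|G|^{-1}\sum_ggN(g^{-1}v)$. In particular, they compute all $Q_{r,\Delta}(x_a)$.

For $y\in V_0$, define
$$o(y)=\sum_b\mathrm{softmax}_b(\langle y,x_b\rangle)\,x_b.$$
One invariant head computes $o(Q_{r,\Delta}(x_a))$ at every token $a$. The Jacobian of $o$ is a covariance matrix with entries bounded by $\rho^2$. Hence, in each coordinate $i$,
$$o_i(q_r(x_a))=\min_\Delta\Big[o_i(Q_{r,\Delta}(x_a))+\rho^2\,\|Q_{r,\Delta}(x_a)-q_r(x_a)\|_1\Big].\tag{6}$$
Every term on the right is at least the left side, and one of them equals it.

So $\mathrm{attn}(x)_a=\beta+\sum_rw_r\,o(q_r(x_a))$ is a continuous piecewise affine function of $x_a$ and the head outputs at $a$. Both these arguments and the result are equivariant functions of $x$. Replacing the piecewise affine function by its group average therefore does not change the result, and further MLP layers compute it.

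Sufficiently many copies of the regular representation accommodate all registers and coupled heads. No weight depends on $L$. ∎

## E Proof of Theorem 4

**Lemma 2.** *Let $d\ge2$, and let $S$ be a sphere centered at zero in $(\mathbb R^d)^L$. Let $y_1,\dots,y_M:S\to\mathbb R^d$ be continuous and even, and let $0\le T<L/2$. Suppose that for every $z\in S$, all but at most $T$ indices $a$ satisfy $z_a\in\{y_1(z),\dots,y_M(z)\}$. Then $M>(L/2-T)\,d/2$.*

*Proof.* Put $K=\lceil L/2\rceil$ and $s=\lfloor d/2\rfloor$. The vectors $z$ having fewer than $K$ distinct nonzero entries up to sign form a finite union of subspaces of dimension at most $(K-1)d$. Choose a subspace $E$ of dimension $(L-K+1)d>Ls$ that meets each of them only at zero. By compactness, there is $\varepsilon>0$ such that every $z\in S\cap E$ has $K$ indices for which the $2K$ points $\pm z_a$ are more than $2\varepsilon$ apart.

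Let $\psi(y)=\max(0,\varepsilon-\|y\|)$. Choose $\mu_1,\dots,\mu_M\in\mathbb R^s$ such that any $s$ or fewer are linearly independent, and define
$$f_a(z)=\sum_{\lambda=1}^M\big[\psi(y_\lambda(z)-z_a)-\psi(y_\lambda(z)+z_a)\big]\,\mu_\lambda.$$
The map $(f_a)_a:S\cap E\to\mathbb R^{Ls}$ is continuous and odd. By the Borsuk–Ulam theorem, it vanishes at some $z$.

At least $K-T$ of the $K$ separated indices satisfy $z_a=y_\lambda(z)$ for some $\lambda$. For each such $a$, some coefficient in $f_a(z)$ equals $\varepsilon$. Since $f_a(z)=0$, at least $s+1$ coefficients are nonzero.

A nonzero coefficient places $y_\lambda(z)$ within $\varepsilon$ of $z_a$ or $-z_a$, so no $\lambda$ is counted for two separated indices. Thus $M\ge(K-T)(s+1)>(L/2-T)d/2$. ∎

Consider a position-free $G$-transformer computing $T_d$ on $\mathcal B_\rho$. Let $h_{\rm all}$ be its number of active heads and $R$ the sum of their key ranks. Call an active head *wide* if its key rank is at least $d$. At a given input, say that a row *serves* token $a$ if it is a permutation of $\mathrm{softmax}_b(\langle\eta_a(e),k_b\rangle)$.

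*Step 1: most tokens are served by wide heads.* By Lemma 1 and Step 1 of Section D, every token is served at every input. Applying the lemma to each token in turn, we also find that every nonempty open set of inputs contains a ball on which each token is served by a fixed row and a fixed permutation.

On such a ball, a head of key rank $d'<d$ is assigned at most $d'$ tokens. To see this, fix keys $k_b$ that affinely span $\mathbb R^d$, which is possible since $L\ge d+1$. As $\eta_a(e)$ varies, the scores of the row serving $a$ range over an open subset of a $d$-dimensional subspace of $\mathbb R^L/\mathbb R\mathbf 1$. These choices are independent for different $a$, so any $d'+1\le d$ of them can be made linearly independent. But at any input, the score vectors of the head span at most $d'$ dimensions modulo constants.

Hence, on a dense set of inputs, all but at most $R$ tokens are served by wide heads. This is a closed condition, so it holds throughout $\mathcal B_\rho$.

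*Step 2: an antipodal family of inputs.* Since $|G|$ is even, $G$ contains an involution $\tau$. Fix small, distinct keys $k_1,\dots,k_L$ that affinely span $\mathbb R^d$. Fix a small $y_0\in\mathbb R^d$ such that, after reordering, $\langle y_0,k_b\rangle$ is strictly increasing in $b$. For $z$ on a sphere $S\subset(\mathbb R^d)^L$ centered at zero, put
$$\eta_a(e)=y_0+z_a,\qquad\eta_a(\tau)=y_0-z_a,\qquad\eta_a(g)=0\ \text{ otherwise}.$$
Take $S$ so small that these inputs lie in $\mathcal B_\rho$ and every sequence $(\langle y_0+z_a,k_b\rangle)_b$ is still increasing. Replacing $z$ by $-z$ applies $\tau$ to every token. All scores of the network are therefore even functions of $z$.

Choose a linear map $\ell:\mathbb R^L\to\mathbb R^d$ that vanishes on constants and satisfies $\ell((\langle y,k_b\rangle)_b)=y$ for all $y$. For a row $\lambda$ with score vector $s_\lambda(z)$, define
$$y_\lambda(z)=\ell(\mathrm{sort}\,s_\lambda(z))-y_0,$$
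where sorting is in increasing order. This map is continuous and even, and it equals $z_a$ whenever row $\lambda$ serves $a$.

*Step 3: counting.* Each head has $L$ rows. Lemma 2, applied to all rows with $T=0$, gives $h_{\rm all}L>Ld/4$.

Now suppose $R\le d^2/8$, so that $R\le L/8$. Lemma 2, applied to the rows of wide heads with $T=R$, shows that there are more than $3d/16$ wide heads. Then $R>3d^2/16$, a contradiction. Thus $R>d^2/8$. The key ranks in one block sum to at most $\dim V$, so $\delta\cdot\dim V>d^2/8$.

*Step 4: the upper bound.* Put $J=\binom{|G|}2(d-1)+1$, and choose $u_1,\dots,u_J\in\mathbb R^d$ such that any $d$ are linearly independent. By compactness, there is $\varepsilon>0$ such that each $y\ne0$ satisfies $|\langle u_j,y\rangle|\le\varepsilon\|y\|_\infty$ for at most $d-1$ indices $j$. For every $\eta\in C(G,\mathbb R^d)$, some $j$ therefore satisfies
$$|\langle u_j,y\rangle|>\varepsilon\|y\|_\infty\quad\text{for all nonzero }y=\eta(g)-\eta(g').\tag{7}$$

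Let $\sigma_\nu(u,\eta)$ be the $\nu$-th smallest of the $|G|$ numbers $\langle u,\eta(g)\rangle$. With $\mathbf e_i$ the standard basis of $\mathbb R^d$, define
$$Q_{j,\nu}(\eta)_i=\varepsilon^{-1}\big[\sigma_\nu(u_j+\varepsilon\mathbf e_i,\eta)-\sigma_\nu(u_j,\eta)\big].$$
These maps are invariant, continuous and piecewise affine. If $j$ satisfies (7), the perturbation $\varepsilon\mathbf e_i$ does not change the order. The vectors $Q_{j,\nu}(\eta)$ with $1\le\nu\le|G|$ then list all the $\eta(g)$.

Use these maps as the candidate queries in Step 4 of Section D, with $k_b$ as both key and value. Eq. (6) recovers every $\eta'_a(g)$. This takes $|G|J\le|G|^3d$ active heads of key rank $d$. ∎
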